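\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.8em,itemsep=2pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\Cn}{Cn}
\DeclareMathOperator{\Th}{Th}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\md}{md}
\newcommand{\MCL}{\ensuremath{\mathsf{MCL}}}
\newcommand{\CL}{\ensuremath{\mathsf{CL}}}
\newcommand{\lattice}{\mathscr L_N}
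\newcommand{\Z}{\mathbb Z}
\newcommand{\opG}{\mathsf G}
\newcommand{\opH}{\mathsf H}
\newcommand{\zero}{\mathbf 0}
\newcommand{\tr}{\mathrm{tr}}
\title[Intermediate coalition logics and subshifts]{Intermediate Coalition Logics and Subshifts:\\ Coatoms, Intervals, and Compact Meets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Let $\lattice$ be the lattice of structural logics between minimal
coalition logic (\MCL) and classical coalition logic (\CL), over a finite
set $N$ of at least two agents. Wang and Dou found countably many coatoms
of each of the three serial types, and determined which meets of the eight
basic logics are compact. We strengthen both theorems, chiefly by encoding
subshifts in concurrent games. First, each serial type contains exactly
$2^{\aleph_0}$ coatoms. Every coatom with a finite algebraic witness is
finitely axiomatizable, the converse fails in each type, and no serial
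coatom splits the lattice. The principal intervals $[L,\CL]$, for arbitrary
$L\in\lattice$, are up to isomorphism exactly the distributive algebraic
lattices with compact top and countably many compact elements. Second, two
logics finitely axiomatized by formulas of modal depth at most one have a
compact meet if and only if they are comparable. This criterion fails at
depth two. For arbitrary finitely axiomatized logics, compactness of the
meet is $\Sigma^0_3$-complete, and coherence of $[L,\CL]$ is undecidable.
\end{abstract}

\maketitle

\section{Introduction}

Coalition logics describe what groups of agents can guarantee by acting
together. Pauly's logic \CL\ \cite{Pauly2002} assumes that some action is
always available, that agents choose independently, and that a full action
profile has a unique outcome. Li and Ju obtained the minimal logic \MCL\
by dropping these assumptions \cite{LiJu2025}. They also proved
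completeness for the eight \emph{basic logics}, which restore some of the
corresponding schemes Ser, IA, and Det \cite{LiJu2026}.

Throughout, $N$ is a finite set of at least two agents. Wang and Dou
\cite{WangDou2026} began the study of the lattice
\[
\lattice=\{L:\MCL\subseteq L\subseteq\CL,\
L\text{ is closed under the rules of }\MCL\},
\]
whose compact elements are the finitely axiomatizable logics. A coatom
containing Ser omits IA, or Det, or both, so serial coatoms are of three
types. Wang and Dou construct a countably infinite family of each type
from finite algebras \cite[Theorem~4.9]{WangDou2026}. They also show that
two basic logics have a compact meet only when they are comparable
\cite[Theorem~6.4]{WangDou2026}. They ask whether their coatoms are
compact, how many coatoms there are, whether a serial coatom can split the
lattice, and which meets and principal intervals of compact logics are
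compact and coherent, respectively \cite[Problems~7.1--7.3]{WangDou2026}.
We know of no later work on these questions.

We begin with the coatoms. For each serial type $\kappa$ we prove
\[
\bigl|\{\text{coatoms of $\lattice$ of type }\kappa\}\bigr|=2^{\aleph_0}
\]
(Theorem~\ref{thm:coatoms}). The same theorem shows that all coatoms given
by finite algebras are compact, and that each type contains infinitely
many compact coatoms given by no finite algebra. No serial coatom is part
of a splitting, either in $\lattice$ or among the serial logics
(Theorem~\ref{thm:splitting}). We then determine the possible shapes of
the upper part of the lattice. A lattice is isomorphic to $[L,\CL]$ for
some $L\in\lattice$ if and only if it is distributive and algebraic, with
compact top and countably many compact elements
(Theorem~\ref{thm:intervals}). Here $L$ need not be compact, and all logics
of the interval other than \CL\ can be given any one serial type.

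We next consider meets. Theorem~\ref{thm:depth-one} extends the criterion
\[
L_1\cap L_2\text{ is compact}\quad\Longleftrightarrow\quad
L_1\subseteq L_2\ \text{or}\ L_2\subseteq L_1
\]
from the eight basic logics to the infinite class of logics finitely
axiomatized at modal depth at most one. The depth bound is sharp. Without
it there is no effective criterion: compactness of the meet of two
finitely axiomatized logics is $\Sigma^0_3$-complete
(Theorem~\ref{thm:sigma3}). Coherence of $[L,\CL]$ for finitely
axiomatized $L$ is undecidable as well (Corollary~\ref{cor:coherence}).

Several results and methods have precedents elsewhere. Blok found normal
modal logics with continuum many lower covers, and a lower cover of the
logic of the reflexive point that is given by no finite algebra
\cite{Blok1980}. Our splitting argument is in the spirit of his analysis
of splittings \cite[Section~10.5]{CZ1997}. Canonical models, weak
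transitivity, and the axiomatization of meets by boxed disjunctions are
standard \cite{CZ1997,Kracht1999}, as is the modal encoding of tilings
\cite{Spaan1993}. The interval theorem is an analogue of Je\v zek's theorem
on intervals in lattices of varieties \cite{Jezek1976}. Its proof uses the
idea of presenting a countable distributive semilattice by a Bratteli
diagram, familiar from Bergman's theorem on ideal lattices (see
\cite{GW2001}), and the passage from diagrams to dynamical systems
\cite{HPS1992}. Jeandel and Vanier reduced cofiniteness to another problem
on shifts of finite type \cite{JV2012}. Theorem~\ref{thm:depth-one} adapts
Wang and Dou's separation of two defects by a long path. The new tool is a
family of local games in which two successor functions, and the presence
of a strategic defect, are definable by one-variable formulas. These games
turn subshifts into members of $\lattice$.

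Section~\ref{sec:sem} fixes notation, and Section~\ref{sec:shift} develops
the correspondence with subshifts. Sections~\ref{sec:coatoms},
\ref{sec:intervals}, and~\ref{sec:meets} treat coatoms, intervals, and
meets. Section~\ref{sec:scope} records what remains open.

\section{The language, game semantics, and the lattice}\label{sec:sem}

Formulas are built from countably many variables by $\top,\neg,\wedge$ and
the operators $[C]$ for $C\subseteq N$. We write $\md(\varphi)$ for modal
depth and $\varphi^\sigma$ for a substitution instance. Two distinct agents
$a,b\in N$ are fixed.

\begin{definition}
The axioms of \MCL\ are the tautologies and
\[
[\varnothing](p\to q)\to([C]p\to[C]q),\qquad
[C]p\to[D]p\quad(C\subseteq D),\qquad \neg[C]\bot.
\]
Its rules are modus ponens, uniform substitution, and conditional
necessitation $\varphi\,/\,([C]\psi\to[\varnothing]\varphi)$. A
\emph{structural extension} is a superset of \MCL\ closed under these
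rules, and $\Cn(\Gamma)$ is the least one containing $\Gamma$. The logic
\CL\ is generated by
\begin{align*}
&[C]\top &&\textup{(Ser)},\\
&[C]p\wedge[D]q\to[C\cup D](p\wedge q)\quad(C\cap D=\varnothing)
&&\textup{(IA)},\\
&[C](p\vee q)\to[C]p\vee[N]q &&\textup{(Det)}.
\end{align*}
Let $\beta$ be the conjunction of these formulas, so that
$\CL=\Cn(\beta)$, and put $S=\Cn(\mathrm{Ser})$. A \emph{logic} is a member
of $\lattice$. A logic $L$ with $S\subseteq L\ne\CL$ has \emph{type} IA if
it contains Det but not IA, type Det if it contains IA but not Det, and
type Mix if it contains neither.
\end{definition}

A \emph{game frame} consists of a nonempty set $W$ of states, a nonempty
set $U$ of actions, and a \emph{local game} $O_w:U^N\to\mathcal P(W)$ at
each state $w$. The outcome set of a partial profile in $U^C$ is the union
of the outcome sets of its extensions. The profile is \emph{available} if
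this set is nonempty. Under a valuation, $[C]\varphi$ holds at $w$ if some
available $C$-profile has only outcomes satisfying $\varphi$. We write
$\Log(F)$ for the set of formulas valid on a frame $F$.

A local game is \emph{serial} if some profile is available. It is
\emph{independent} if available profiles of disjoint coalitions have an
available union, and \emph{deterministic} if each full profile has at most
one outcome. It is \emph{classical} if it has all three properties. The
\emph{successors} of $w$ are the outcomes of its profiles. Put
\[
\Box\varphi=[\varnothing]\top\to[\varnothing]\varphi,\qquad
\Diamond\varphi=\neg\Box\neg\varphi,\qquad
\Box^{\le n}\varphi=\bigwedge_{0\le j\le n}\Box^j\varphi.
\]
A \emph{coalition algebra} is a Boolean algebra with unary operations
interpreting the $[C]$ that validates \MCL. The set of formulas valid in
such an algebra $\mathbf A$ is denoted by $\Th(\mathbf A)$.

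\begin{proposition}[Known facts]\label{prop:known}\leavevmode
\begin{enumerate}
\item The operator $\Box$ is normal over \MCL\ and quantifies over
successors. For supersets of \MCL\ closed under the other two rules,
conditional necessitation is equivalent to $\varphi/\Box\varphi$.
Structural extensions admit replacement of provable equivalents, and every
$\Log(F)$ is a structural extension \cite[Section~2]{WangDou2026}.
\item Each basic logic is sound and complete for the frames whose local
games have the corresponding properties \cite{LiJu2026}.
\item The lattice $\lattice$ is algebraic and is dual to an interval of
varieties of coalition algebras. Its compact elements are the logics
$\Cn(\varphi)$, $\varphi\in\CL$. If $L$ is compact, then compactness in
$[L,\CL]$ agrees with compactness in $\lattice$
\cite[Proposition~3.1, Lemma~6.6]{WangDou2026}.
\end{enumerate}
\end{proposition}

Coalition algebras have lattice reducts, so their variety is
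congruence-distributive. By J\'onsson's theorem its subvarieties form a
distributive lattice \cite{Jonsson1967}; hence $\lattice$ is distributive.
By Baker's theorem, a finite algebra of finite signature in a
congruence-distributive variety has a finite equational basis
\cite{Baker1977}. By the Lindenbaum--Tarski construction, every finite
coalition algebra therefore satisfies $\Th(\mathbf A)=\Cn(\alpha)$ for
some formula $\alpha$.

An \emph{$L$-maximal set} is a maximal propositionally consistent superset
of $L$. Such a set $\Delta'$ is a \emph{successor} of $\Delta$ if
$\Box\psi\in\Delta$ implies $\psi\in\Delta'$. As in any normal modal logic,
$L$ is the intersection of the $L$-maximal sets. Moreover, if
$\Box^j\psi\notin\Delta$, then $\psi$ is missing from some set reached from
$\Delta$ in $j$ steps.

\begin{lemma}[Deduction and constant valuations]\label{lem:basic}\leavevmode
\begin{enumerate}
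\item $\Cn(\varphi)$ is the closure under modus ponens of \MCL\ together
with all formulas $\Box^j\varphi^\sigma$.
\item Let $w$ be a state of a serial model, and let $\varphi\in\CL$. If
each variable of $\varphi$ is constant on the states within
$\md(\varphi)$ steps of $w$, then $\varphi$ holds at $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set described in (i) is closed under substitution and, by normality,
under $\Box$-necessitation. For (ii), give the variables their constant
values in a one-state classical frame. By induction, a subformula of depth
$j$ has its one-state value at every state within $\md(\varphi)-j$ steps of
$w$. In the modal step, seriality provides an available profile, and its
outcomes form a nonempty set of successors.
\end{proof}

\section{Marked games and the representation of subshifts}\label{sec:shift}

Fix a type $\kappa\in\{\mathrm{IA},\mathrm{Det},\mathrm{Mix}\}$. The frames
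and logics of this section depend on $\kappa$, which we omit from the
notation.

\subsection{Local games with definable successors}

A \emph{marked system} is a nonempty set $W$ with two maps $w\mapsto wg$
and $w\mapsto wh$ and a subset of \emph{marked} states. Words $t$ over
$\{g,h\}$ act on the right.

\begin{construction}[Marked games]\label{con:games}
Consider the matrices
\[
P^-=\begin{pmatrix}0&2\\2&0\\1&2\\2&1\end{pmatrix},\quad
P^{\mathrm{IA}}=\begin{pmatrix}0&1&-\\-&-&2\end{pmatrix},\quad
P^{\mathrm{Det}}=\begin{pmatrix}02\\12\end{pmatrix},\quad
P^{\mathrm{Mix}}=\begin{pmatrix}01&-\\-&2\end{pmatrix}.
\]
A marked system becomes a game frame with $U=\{0,1,2,3\}$ by playing $P^-$
at unmarked states and $P^\kappa$ at marked states. Agent $a$ chooses a
row, agent $b$ chooses a column, and the actions of the other agents are
ignored. An entry lists the outcomes at $w$, with $0,1,2$ standing for
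$w,wg,wh$. A dash, or a position outside the matrix, has no outcomes.
\end{construction}

All four games are serial, and the successors of $w$ are exactly
$w,wg,wh$. The game $P^-$ is classical, $P^{\mathrm{IA}}$ is deterministic,
and $P^{\mathrm{Det}}$ is independent. Let $\xi=(\xi_0,\xi_1,\xi_2)$ be the
truth values of $p$ at $w,wg,wh$. The value of $[C]p$ at $w$ is a Boolean
function $f_C^-(\xi)$ or $f_C^\kappa(\xi)$, according to the mark of $w$.
Table~\ref{tab:ops} lists these functions. There ``all'' and ``some'' are
the conjunction and disjunction of the $\xi_i$, and
\[
\theta(\xi)=\xi_2\wedge(\xi_0\vee\xi_1),\qquad
\theta^*(\xi)=\neg\theta(\neg\xi)=\xi_2\vee(\xi_0\wedge\xi_1).
\]
It follows that truth is preserved when a valuation is pulled back along a
map that commutes with $g,h$ and preserves both marked and unmarked states.

\begin{table}[htbp]
\centering\small
\caption{The value of $[C]p$ in the four local games.}\label{tab:ops}
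\begin{tabular}{@{}lcccc@{}}
\toprule
$C\cap\{a,b\}$&$P^-$&$P^{\mathrm{IA}}$&$P^{\mathrm{Det}}$&$P^{\mathrm{Mix}}$\\
\midrule
$\varnothing$&all&all&all&all\\
$\{a\}$&$\theta$&$\theta^*$&$\theta$&$\theta^*$\\
$\{b\}$&all&some&all&$\theta^*$\\
$\{a,b\}$&some&some&$\theta$&$\theta^*$\\
\bottomrule
\end{tabular}
\end{table}

Define
\begin{align*}
\vartheta(p)&=[a]p\wedge\neg[a]\neg p,&
\opH p&=(p\wedge\vartheta(p))\vee(\neg p\wedge\neg\vartheta(\neg p)),\\
\gamma(p)&=\Box p\vee(\neg\vartheta(p)\wedge\neg\vartheta(\neg p)),&
\opG p&=(p\wedge\gamma(p))\vee(\neg p\wedge\neg\gamma(\neg p)),\\
\iota(p)&=[a]p\wedge[b]\neg p,&
\varepsilon(p)&=\Diamond p\wedge\neg[N]p,\\
\nu(p)&=\Diamond p\wedge\Diamond\neg p,&
\mu(p)&=\iota(p)\vee\iota(\neg p)\vee\varepsilon(p)\vee\varepsilon(\neg p).
\end{align*}
Over $S$, the scheme IA proves $\neg\iota(p)$. The scheme Det, applied to
$[\varnothing](\neg p\vee p)$, proves $\neg\varepsilon(p)$. Thus
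$\neg\mu(p)\in\CL$.

\begin{lemma}[Definability]\label{lem:define}
Let $w$ be a state of a model on a marked system.
\begin{enumerate}
\item $\opG p$ holds at $w$ iff $p$ holds at $wg$, and $\opH p$ holds at
$w$ iff $p$ holds at $wh$.
\item $\mu(p)$ holds at $w$ iff $w$ is marked and $\nu(p)$ holds at $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each of the four games, $\vartheta(p)$ has value
$\theta\wedge\theta^*=\theta$. Suppose that $\xi_0=1$. Then $\vartheta(p)$
has value $\xi_2$, and $\vartheta(\neg p)$ has value
$\neg\xi_1\wedge\neg\xi_2$. Hence $\gamma(p)$ has value
$(\xi_1\wedge\xi_2)\vee(\xi_1\wedge\neg\xi_2)=\xi_1$. If $\xi_0=0$, apply
this calculation to $\neg p$. This proves (i).

The formula $\nu(p)$ says that $\xi$ is not constant. By
Table~\ref{tab:ops}, $\mu(p)$ fails if $\xi$ is constant or $w$ is
unmarked. Up to negating $p$, the remaining triples are $100$, $010$, and
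$001$. In $P^{\mathrm{IA}}$, the first two satisfy $\iota(\neg p)$ and the
third satisfies $\iota(p)$. In $P^{\mathrm{Det}}$, all three satisfy
$\varepsilon(p)$. In $P^{\mathrm{Mix}}$, the first two satisfy
$\varepsilon(p)$ and the third satisfies $\iota(p)$.
\end{proof}

For a word $t$, let $\langle t\rangle\varphi$ be $\varphi$ prefixed by the
corresponding string of operators $\opG,\opH$. It holds at $w$ iff
$\varphi$ holds at $wt$. Put $\mu^+(p)=\mu(p)$ and
$\mu^-(p)=\nu(p)\wedge\neg\mu(p)$. These formulas can hold only at marked
and at unmarked states, respectively.

\subsection{The logic of a subshift}

Let $d\ge1$, $m\ge2d$, and $A=\{0,\dots,m-1\}$. A \emph{subshift} is a
closed, translation-invariant subset of $A^{\Z^d}$, possibly empty. It is
\emph{of finite type} if it is defined by finitely many forbidden finite
patterns. Equivalently, it consists of the configurations whose translates
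all lie in a given clopen set. A configuration is \emph{aperiodic} if no
nonzero translation fixes it. We write $\zero$ for the zero configuration
and $e_0,\dots,e_{d-1}$ for the standard basis of $\Z^d$.

\begin{construction}[Subshift frames]\label{con:frames}
On $W=\Z^d\times\Z/m\Z$ put $(u,i)g=(u,i+1)$. Let $h$ interchange $(u,2j)$
and $(u+e_j,2j+1)$ for $0\le j<d$, and let it fix $(u,i)$ for $2d\le i<m$.
Given $x\in A^{\Z^d}$, mark the states $(u,i)$ with $0\le i<x(u)$, and call
the resulting game frame $F_x$. For a subshift $X$ put
\[
L_X=\CL\cap\bigcap_{x\in X}\Log(F_x)\in\lattice.
\]
\end{construction}

The permutations $g,h$ satisfy $g^m=h^2=1$ and commute with translations.
Every state is reachable from every other. Call $w$ an \emph{anchor} if
$w$ is marked and $wg^{m-1}$ is not. The anchors of $F_x$ are exactly the
states $(u,0)$ with $x(u)\ne0$. The frame $F_\zero$ is classical, so
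$L_X=L_{X\cup\{\zero\}}$. Also
\begin{equation}\label{eq:meet}
L_X\cap L_{X'}=L_{X\cup X'}.
\end{equation}
Since \CL\ is complete for a class of game frames, so is each $L_X$.

\begin{lemma}[Recognition of configurations]\label{lem:recognition}\leavevmode
\begin{enumerate}
\item For every formula $\varphi$, the set $\{x:F_x\models\varphi\}$ is a
subshift of finite type.
\item If $X$ is a subshift and $x\ne\zero$, then $F_x\models L_X$ iff
$x\in X$.
\item If the subshift $X$ contains a nonzero configuration, then $L_X$ has
type $\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The truth of $\varphi$ at $w$ depends only on the marks, and on the
values of the variables of $\varphi$, at the finitely many states $wt$ with
$|t|\le\md(\varphi)$. So the set of $x$ for which $\varphi$ is valid at
every state $(0,i)$ is clopen. The frame $F_x$ validates $\varphi$ iff all
translates of $x$ lie in this set.

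(ii) Suppose that $x\notin X$, and translate so that $x(0)\ne0$. Choose a
finite $B\subseteq\Z^d$ containing $0$ on which no member of $X$ agrees
with $x$. Put $o=(0,0)$. For each $w\in B\times\Z/m\Z$ choose a word $t_w$
with $ot_w=w$, taking $t_{(0,i)}=g^i$ for $0\le i<m$. Let
\[
\chi=\bigwedge_w\langle t_w\rangle\mu^{\pm}(p_w),
\]
where the $p_w$ are distinct variables and the sign records the mark of $w$
in $F_x$. The valuation $V(p_w)=\{w\}$ makes $\chi$ true at $o$ in $F_x$.
As $\mu(p_o)$ is a conjunct, $\neg\chi\in\CL$. If $\chi$ holds at a state
of a model on $F_y$, that state is an anchor $(u,0)$, and $y(u+v)=x(v)$ for
all $v\in B$. Hence $y\notin X$. Thus $\neg\chi\in L_X$, and
$F_x\not\models L_X$. The converse is immediate.

(iii) The properties of the local games give the schemes that $L_X$ must
contain. At an anchor $w$ the states $w,wg,wh$ are distinct, so every
triple $\xi$ is realized. The calculation in Lemma~\ref{lem:define} then
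satisfies $\iota(p)$ for the types IA and Mix, and $\varepsilon(p)$ for the
types Det and Mix.
\end{proof}

\begin{lemma}[Separation]\label{lem:separation}
Let $x$ be aperiodic. In any model on $F_x$, either all states satisfy the
same formulas, or any two distinct states are separated by a formula.
\end{lemma}
\begin{proof}
Write $w\sim w'$ if $w,w'$ satisfy the same formulas. By
Lemma~\ref{lem:define}(i), $w\sim w'$ implies $wt\sim w't$ for every word
$t$. If $w\sim wg\sim wh$ for some $w$, then $w\sim wt$ for all $t$ by
induction, and all states are equivalent.

Otherwise each state satisfies some formula $\nu(\psi)$. By
Lemma~\ref{lem:define}(ii), equivalent states then have the same mark.
Suppose that $w\sim w'$ and $w\ne w'$. Since $x\ne\zero$, some word carries
$w$ to an anchor $(u,0)$. It carries $w'$ to a different, equivalent state,
which must be an anchor $(u',0)$. Applying further words gives
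$(u+v,i)\sim(u'+v,i)$ for all $v,i$. So $u'-u$ is a nonzero period of $x$,
a contradiction.
\end{proof}

\begin{theorem}[Subshift correspondence]\label{thm:correspondence}
Let $Y$ be a subshift that contains $\zero$ and whose other members are
aperiodic. Then $X\mapsto L_X$ is a dual order isomorphism from the
subshifts $X$ with $\zero\in X\subseteq Y$ onto the interval $[L_Y,\CL]$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:recognition}(ii), $L_X\subseteq L_{X'}$ iff
$X'\subseteq X$. For surjectivity, let $L\in[L_Y,\CL]$ and put
$X=\{x\in Y:F_x\models L\}$. This is a subshift containing $\zero$, and
$L\subseteq L_X$. It suffices to show that no $\varphi\in\CL\setminus L$
belongs to $L_X$.

For each $\psi\in L$, the formula $\psi\to\varphi$ lies in $\CL\setminus L$,
and hence outside $L_Y$. After a translation, $\psi\wedge\neg\varphi$
therefore holds at some state $(0,i)$ of a model $(F_x,V)$ with $x\in Y$.
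The triples $(x,V,i)$ form a compact product space, and those with this
property form a nonempty closed subset. These subsets have the finite
intersection property, because $L$ is closed under conjunction. We obtain
one model $(F_x,V)$, with $x\in Y$, and a state satisfying
$L\cup\{\neg\varphi\}$.

All states are reachable and $L$ is closed under necessitation, so $L$ is
true throughout this model. Since $\varphi\in\CL$ fails, we have
$x\ne\zero$, and by Lemma~\ref{lem:basic}(ii) the states do not all satisfy
the same formulas. By Lemma~\ref{lem:separation}, distinct states are
separated. So every subset of a finite set $B$ of states is the trace on
$B$ of the truth set of a formula.

Now take $\psi\in L$, a state $w$, and any valuation $V'$. Let $B$ be the
finite set of states within $\md(\psi)$ steps of $w$. Choose $\sigma$ so
that, on $B$, each $p^\sigma$ has under $V$ the values that $p$ has under
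$V'$. Since $\psi^\sigma\in L$ holds at $w$ under $V$, the formula $\psi$
holds at $w$ under $V'$. Thus $F_x\models L$. It follows that $x\in X$ and
$\varphi\notin L_X$.
\end{proof}

\subsection{Finite type and finite axiomatizability}

When the symbol $0$ is not used, every state is close to a defect. Finitely
many axioms can then propagate the structure of $F_x$ from a single failure
of \CL. No aperiodicity is needed for this.

\begin{theorem}[Finite-type criterion]\label{thm:sft}
Let $X\subseteq\{1,\dots,m-1\}^{\Z^d}$ be a subshift. Then $L_X$ is compact
if and only if $X$ is of finite type. In that case an axiom for $L_X$ can
be computed from $d$, $m$, and a finite list of forbidden patterns.
\end{theorem}
\begin{proof}
If $L_X=\Cn(\varphi)$, then by Lemma~\ref{lem:recognition}(ii) $X$ is the
set of nowhere-zero $x$ with $F_x\models\varphi$. It is of finite type by
Lemma~\ref{lem:recognition}(i). Conversely, fix a finite list of forbidden
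patterns for $X$. We construct two axioms and show that they generate
$L_X$.

\emph{Step 1: propagation of defects.}
Put $\delta(p)=\Diamond^m\mu(p)$ and
$\chi=\neg\beta\vee\delta(p)\vee\Diamond\delta(p)$. Both $\neg\delta(p)$
and $\neg\chi$ belong to \CL. Let $n=\md(\chi)$. Let $\delta^*$ be the
disjunction of all $\delta(\langle t\rangle q)$ with $q$ a variable of
$\chi$ and $|t|\le n+2m$. The first axiom is
\begin{equation}\label{eq:propagate}
\chi\to\delta^*\wedge\Box\delta^*.
\end{equation}

This formula belongs to \CL. To verify it on $F_x$ for $x\in X$, suppose
that $\chi$ holds at $w$, and let $w'\in\{w,wg,wh\}$. By
Lemma~\ref{lem:basic}(ii), some variable $q$ of $\chi$ is nonconstant
within $n$ steps of $w$. Choose a marked state $z=w'g^i$ with $i<m$. The
state $w$ is reachable from $z$ in at most $2m$ steps. Hence a shortest
word $t$ for which $q$ differs at $z$ and $zt$ has length at most $n+2m$.
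Write $t=st'$ with $s\in\{g,h\}$. By minimality $q$ agrees at $z$ and
$zt'$, so $\langle t'\rangle q$ differs at $z$ and $zs$. Therefore
$\mu(\langle t'\rangle q)$ holds at $z$. As the successor relation is
reflexive, $\delta(\langle t'\rangle q)$ holds at $w'$. Thus
\eqref{eq:propagate} belongs to $L_X$.

\emph{Step 2: local conditions.}
A \emph{local condition} on a marked system has the following form: for
every $w$, if $wt_1,\dots,wt_k$ have prescribed marks, then $wt=wt'$. We
allow $k=0$, and we allow the conclusion to be ``false''. The formula of
the condition is
\[
\bigwedge_{i=1}^k\langle t_i\rangle\mu^\pm(q_i)\to
(\langle t\rangle q\leftrightarrow\langle t'\rangle q),
\]
with distinct variables, and with consequent $\bot$ in the latter case. It
is valid on every marked system satisfying the condition.

For $0\le j<d$ put $\tau_j=g^{2j}hg^{m-2j-1}$ and
$\bar\tau_j=g^{2j+1}hg^{m-2j}$. Each $F_x$ with $x\in X$ has the following
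properties.
\begin{enumerate}[label=\textup{(C\arabic*)}]
\item $wg^m=w=wh^2$ for all $w$. Hence $\tau_j$ and $\bar\tau_j$ act as
inverse permutations.
\item The marks of $w,wg,\dots,wg^{m-1}$ form a cyclic rotation of
$1^c0^{m-c}$ for some $0<c<m$, where $1$ means marked. We call $c$ the
\emph{color} of $w$.
\item If $w$ is an anchor, then so are $w\tau_j$ and $w\bar\tau_j$.
Moreover, $w\tau_j\tau_k=w\tau_k\tau_j$ for $j,k<d$, and $wg^ih=wg^i$ for
$2d\le i<m$. Hence $w+e_j:=w\tau_j$ defines an action of $\Z^d$ on the
anchors.
\item For no anchor $w$ does the map sending $u$ to the color of $w+u$
extend a forbidden pattern.
\end{enumerate}
Each property is a finite conjunction of local conditions. Let $\alpha$ be
the conjunction of their formulas, of
\begin{equation}\label{eq:functional}
\Box q\to\opG q,\qquad \opG\neg q\leftrightarrow\neg\opG q,\qquad
\opG(q\wedge q')\leftrightarrow\opG q\wedge\opG q',
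\end{equation}
of the same three formulas for $\opH$, and of the following for all
$C\subseteq N$:
\begin{equation}\label{eq:games}
\begin{aligned}
\mu(q')&\to\bigl([C]q\leftrightarrow f_C^\kappa(q,\opG q,\opH q)\bigr),\\
\neg\mu(q)&\to\bigl([C]q\leftrightarrow f_C^-(q,\opG q,\opH q)\bigr).
\end{aligned}
\end{equation}
The last formula is valid even at marked states, because $f_C^\kappa$ and
$f_C^-$ agree on constant triples. So $\alpha$ is valid on every $F_x$ with
$x\in X$. The second axiom is $\delta(p)\to\alpha$, where $p$ does not
occur in $\alpha$. It also belongs to $L_X$.

\emph{Step 3: the canonical marked system.}
Let $K\subseteq L_X$ be generated by the two axioms, and let
$\varphi\in\CL\setminus K$. We must refute $\varphi$ on some $F_x$ with
$x\in X$. Take a $K$-maximal set $\Delta_0$ containing $\neg\varphi$. Call
a $K$-maximal set \emph{active} if it contains some $\delta(\psi)$.

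By Lemma~\ref{lem:basic}(i), some set reachable from $\Delta_0$ contains an
instance of $\neg\beta$. By \eqref{eq:propagate} that set is active, and
all successors and predecessors of active sets are active. Hence $\Delta_0$
and all sets reachable from it are active, and they contain every instance
of $\alpha$.

For such a set $\Delta$, the formulas \eqref{eq:functional} show that
$\Delta g=\{\psi:\opG\psi\in\Delta\}$ is a $K$-maximal successor of
$\Delta$. Define $\Delta h$ in the same way. Let $\Omega$ be the closure of
$\{\Delta_0\}$ under $g,h$. Mark the sets that contain some $\mu(\psi)$,
and make each variable true at the sets containing it. By
\eqref{eq:games} and induction, a formula holds at $\Delta$ in the
resulting game model iff it belongs to $\Delta$. In particular, distinct
states are separated by formulas, and all instances of $\alpha$ are true.

Separation gives (C1), so $\Omega$ is a single orbit of the group generated
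by $g,h$. It has more than one state, by Lemma~\ref{lem:basic}(ii) and the
failure of $\varphi$. Thus no state is fixed by both $g$ and $h$, and every
state satisfies some $\nu(\psi)$. Whenever the hypothesis of one of our
local conditions holds at a state, we can therefore substitute for the
$q_i$ so as to make the antecedent of its formula true there. Substituting
arbitrary formulas for $q$ and using separation gives the conclusion.
Hence $\Omega$ satisfies (C1)--(C4).

\emph{Step 4: a covering by $F_x$.}
By (C1) and (C2) there is an anchor $z\in\Omega$. Let $x(u)$ be the color
of $z+u$. Then $x\in X$ by (C4). Define $\Phi(u,i)=(z+u)g^i$. This map from
$F_x$ to $\Omega$ commutes with $g$, and by (C2) it preserves marked and
unmarked states. Furthermore,
\[
\Phi(u,2j)h=(z+u)\tau_jg^{2j+1}=\Phi(u+e_j,2j+1).
\]
Together with $h^2=1$ and (C3), this shows that $\Phi$ commutes with $h$.
It is onto because $\Omega$ is a single orbit. Pulling back the valuation
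refutes $\varphi$ on $F_x$. Hence $K=L_X$, and both axioms were obtained
effectively.
\end{proof}

\section{Serial coatoms: cardinality, compactness, and splitting}
\label{sec:coatoms}

A \emph{finite witness} for a coatom $J$ is a finite coalition algebra
$\mathbf A$ with $J=\CL\cap\Th(\mathbf A)$. The coatoms $C_p^\kappa$ of
\cite[Section~4]{WangDou2026} are defined by such witnesses. Put
\[
\tr_n=(\Box^{\le n}q\to\Box^{n+1}q).
\]
A finite algebra $\mathbf A$ validates $\tr_n$ for $n\ge|\mathbf A|$,
since the values of $\Box^{\le j}q$ decrease with $j$ and remain constant
once two consecutive values agree.

\begin{lemma}[Meets with finite algebras]\label{lem:finite}
If $K\in\lattice$ is compact and $\mathbf A$ is a finite coalition algebra,
then $K\cap\Th(\mathbf A)$ is compact.
\end{lemma}
\begin{proof}
Write $K=\Cn(\varphi)$ and $\Th(\mathbf A)=\Cn(\alpha)$, and let
$\tr_n\in\Th(\mathbf A)$. We may assume that $\varphi$, $\alpha$, and
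$\tr_n$ have disjoint variables. Let $M$ be generated by
\[
\Box^{\le n}\varphi\to\Box^{n+1}\varphi
\qquad\text{and}\qquad
\Box^{\le n}\varphi\vee(\Box^{\le n}\alpha\wedge\tr_n).
\]
Both formulas lie in $K\cap\Th(\mathbf A)$. The first gives
$\Box^{\le n}\varphi\to\Box\Box^{\le n}\varphi\in M$, and hence
$\Box^{\le n}\varphi\to\Box^j\varphi\in M$ for every $j$.

Let $\Delta$ be $M$-maximal. If $\Delta$ contains all instances of
$\Box^{\le n}\varphi$, then $K\subseteq\Delta$ by Lemma~\ref{lem:basic}(i).
Otherwise the second axiom puts all instances of $\Box^{\le n}\alpha$ and
of $\tr_n$ in $\Delta$. Substituting $\Box^j\alpha^\sigma$ for $q$ gives
$\Box^{j+n+1}\alpha^\sigma\in\Delta$, by induction on $j$. In this case
$\Th(\mathbf A)\subseteq\Delta$. Thus every $M$-maximal set contains
$K\cap\Th(\mathbf A)$, and $M=K\cap\Th(\mathbf A)$.
\end{proof}

A nonempty subshift is \emph{minimal} if it has no nonempty proper
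subshift. We use two known sources of examples. For each irrational
$\rho\in(0,1)$, the Sturmian subshift $X_\rho\subseteq\{0,1\}^{\Z}$ is
minimal, and the symbol $1$ has frequency $\rho$ in each of its members
\cite{MH1940}. There is also a set of nineteen Wang tiles whose tilings
form a minimal subshift of finite type over $\Z^2$ with only aperiodic
members \cite[Theorem~1]{Labbe2019}.

\begin{theorem}[The coatom spectrum]\label{thm:coatoms}
Let $N$ be finite with $|N|\ge2$, and let
$\kappa\in\{\mathrm{IA},\mathrm{Det},\mathrm{Mix}\}$.
\begin{enumerate}
\item The lattice $\lattice$ has exactly $2^{\aleph_0}$ coatoms of type
$\kappa$. Continuum many of them are complete for game frames and are not
compact.
\item Every coatom with a finite witness is compact. In particular, all the
coatoms $C_p^\kappa$ are finitely axiomatizable.
\item There are exactly $\aleph_0$ compact coatoms of type $\kappa$ that
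have no finite witness.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $X$ be a minimal subshift with aperiodic members. The only subshifts of
$X\cup\{\zero\}$ containing $\zero$ are $\{\zero\}$ and $X\cup\{\zero\}$.
By Theorem~\ref{thm:correspondence}, $L_X$ is a coatom. By
Lemma~\ref{lem:recognition} it has type $\kappa$, and for fixed $d,m$
different choices of $X$ give different coatoms.

The subshifts $X_\rho$ are pairwise distinct, and their members are
aperiodic because $\rho$ is irrational. With $d=1$ and $m=2$ they give
$2^{\aleph_0}$ coatoms, all complete for game frames. The language is
countable, so there are at most $2^{\aleph_0}$ logics and at most
$\aleph_0$ compact ones. This proves (i). Part (ii) is
Lemma~\ref{lem:finite} with $K=\CL$.

For (iii), let $k\ge1$, $d=2$, and $m=19k+1$. Take $k$ copies of the
nineteen-tile subshift over disjoint alphabets of nonzero symbols. They
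give $k$ distinct coatoms $L_X$, which are compact by
Theorem~\ref{thm:sft}. A coatom with a finite witness contains
$\neg\mu(p)\vee\tr_n$ for some $n$. This formula fails at any marked state
$w$ of $F_x$: make $p$ true only at $w$, and make $q$ true exactly within
$n$ steps of $w$. Indeed, the frame is infinite and finitely branching, and
all states are reachable, so some state is at distance $n+1$. Hence these
coatoms have no finite witness. As $k$ is arbitrary, (iii) follows.
\end{proof}

A pair $(K,J)$ \emph{splits} a lattice of logics if $K\nsubseteq J$ and
every member $L$ satisfies $K\subseteq L$ or $L\subseteq J$. The unique
nonserial coatom $C_{\mathrm{ser}}$ occurs in the splitting
$(S,C_{\mathrm{ser}})$ of $\lattice$ \cite[Theorem~5.1]{WangDou2026}.

\begin{theorem}[Absence of serial splittings]\label{thm:splitting}
Let $J,K\in\lattice$ with $S\subseteq J$ and $K\nsubseteq J$. Then some
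$L\in[S,\CL]$ satisfies neither $K\subseteq L$ nor $L\subseteq J$.
Consequently $[S,\CL]$ has no splitting pair, and $C_{\mathrm{ser}}$ is the
only coatom $J$ for which some pair $(K,J)$ splits $\lattice$.
\end{theorem}
\begin{proof}
Choose $\varphi\in K\setminus J$ and put $k=\md(\varphi)$. Since
$\varphi\notin S$, it fails at a state $r$ of a serial model. Form two
frames $E_1,E_2$ on the pairs $(s,i)$, where $i\le k$ and $s$ is reachable
from $r$ in exactly $i$ steps. For $i<k$, a profile $\pi$ has outcome set
$O_s(\pi)\times\{i+1\}$ at $(s,i)$. At $(s,k)$, every profile has the
single outcome $(s,k)$ in $E_1$ and the single outcome $(r,0)$ in $E_2$.

Both frames are serial. With the inherited valuation, $(s,i)$ and $s$ agree
on formulas of depth at most $k-i$, so both frames refute $\varphi$. Thus
the logics $\CL\cap\Log(E_1)$ and $\CL\cap\Log(E_2)$ lie in $[S,\CL]$ and
do not contain $K$.

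In $E_1$, every path of length $k$ ends in a classical loop, so
$\Box^k\beta$ is valid. In $E_2$, every state reaches every state within
$2k+1$ steps, so $\Box^k\Box^{\le2k+1}\beta\to\beta$ is valid. Both
formulas belong to \CL. If both logics were contained in $J$,
necessitation and modus ponens would give $\beta\in J$. Then $J=\CL$,
contrary to $K\nsubseteq J$.
\end{proof}

\section{Principal intervals of the coalition-logic lattice}
\label{sec:intervals}

Theorem~\ref{thm:correspondence} identifies certain principal intervals
with lattices of subshifts. We now show that one-dimensional binary
subshifts supply every lattice that could occur. In this section
``countable'' includes finite.

\begin{lemma}[Realization by subshifts]\label{lem:realize}
Let $\mathbb D$ be a distributive algebraic lattice with compact top and
countably many compact elements. There is a subshift
$Y\subseteq\{0,1\}^{\Z}$ that contains $\zero$, whose other members are
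aperiodic, and whose subshifts containing $\zero$ form a lattice dually
isomorphic to $\mathbb D$.
\end{lemma}
\begin{proof}
If $\mathbb D$ has one element, take $Y=\{\zero\}$. Assume that it has
more.

\emph{Step 1: a diagram of compact elements.}
Let $E$ be a finite set of compact elements. Call a compact element $c$
\emph{$E$-prime} if, for every $F\subseteq E$ with $c\le\bigvee F$, there
is $f\in F$ with $c\le f$. We claim that each compact $c$ is a finite,
possibly empty, join of $E$-prime elements.

Use induction on $|\{f\in E:c\nleq f\}|$. Suppose that $F$ witnesses that
$c$ is not $E$-prime. Distributivity gives $c=\bigvee_{f\in F}(c\wedge f)$.
By algebraicity and compactness, $c=\bigvee_{f\in F}c_f$ with compact
$c_f\le c\wedge f$. The induction hypothesis applies to each $c_f$, which
proves the claim.

List the compact elements as $c_0,c_1,\dots$, allowing repetitions. Let
$V_0$ consist of the top. Choose finite sets $V_{k+1}$ of $V_k$-prime
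elements such that every member of $V_k\cup\{c_k\}$ is a join of members of
$V_{k+1}$. A \emph{vertex of level $k$} is a member of $V_k$, tagged with
$k$. Every vertex is a join of vertices of any given higher level. Hence,
for $t\in V_k$ with $k\ge1$ and a finite set $F$ of vertices of levels
below $k$,
\begin{equation}\label{eq:prime}
t\le\bigvee F\quad\Longrightarrow\quad
t\le u\le f\ \text{ for some }u\in V_{k-1}\text{ and }f\in F.
\end{equation}
Taking $F=V_0$ shows that $t$ lies below some member of $V_{k-1}$.

\emph{Step 2: the subshift.}
Assign the one-letter word $1$ to the vertex of level $0$, and put
$R_0=0$. Given the words $\omega_u$ of level $k$, choose distinct integers
$r(v)>R_k$ for $v\in V_{k+1}$, and let $R_{k+1}$ be their maximum. If
$u_1,\dots,u_l$ are the members of $V_k$ above $v$, put
\[
\omega_v=\omega_{u_1}\,0^{r(v)}\,\omega_{u_1}\,0^{r(v)}\,\omega_{u_2}
\cdots0^{r(v)}\,\omega_{u_l}.
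\]
The first factor is repeated so that a gap occurs even when $l=1$. Each
$\omega_v$ begins and ends with $1$, and its longest run of zeros has
length $r(v)$. So distinct vertices have distinct words. Also $R_k\ge k$.

The \emph{$k$-blocks} of a word or configuration are the pieces left after
deleting all maximal runs of more than $R_k$ zeros, including infinite
runs. By \eqref{eq:prime} and induction on $k$, for $j<k$ and $t\in V_k$,
\begin{equation}\label{eq:blocks}
\text{the $j$-blocks of $\omega_t$ are exactly the words $\omega_u$ with
$u\in V_j$ and $t\le u$.}
\end{equation}

Let $Y_k$ consist of the configurations whose $k$-blocks are all words of
level $k$. A block that is too long, or a finite block that is not on the
list, can be detected in a finite window. Hence $Y_k$ is a subshift. We
have $\zero\in Y_{k+1}\subseteq Y_k$, and we put $Y=\bigcap_kY_k$. A
nonzero member of $Y$ contains arbitrarily long runs of zeros, so it is
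aperiodic.

Say that $v\in V_k$ \emph{appears} in $y$ if $\omega_v$ is a $k$-block of
$y$, that is, if $0^{R_k+1}\omega_v0^{R_k+1}$ occurs in $y$. For
$\lambda\in\mathbb D$ define
\[
Z_\lambda=\{y\in Y:\text{no vertex }v\le\lambda\text{ appears in }y\}.
\]
This is a subshift containing $\zero$, and $\lambda\le\lambda'$ implies
$Z_{\lambda'}\subseteq Z_\lambda$.

\emph{Step 3: the order is reflected.}
Suppose that $\lambda\nleq\lambda'$. Every element of $\mathbb D$ is a join
of vertices, so some $v_j\in V_j$ satisfies $v_j\le\lambda$ and
$v_j\nleq\lambda'$. Choose successively $v_j\ge v_{j+1}\ge\cdots$ with
$v_k\in V_k$ and $v_k\nleq\lambda'$. Let $y_k\in Y_k$ consist of one copy
of $\omega_{v_k}$ on a background of zeros, placed so that a $j$-block
$\omega_{v_j}$ starts at the origin. Let $y$ be the limit of a convergent
subsequence.

Then $y\in Y$ and $v_j$ appears in $y$, so $y\notin Z_\lambda$. A vertex
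$u$ that appears in $y$ appears in $y_k$ for arbitrarily large $k$. By
\eqref{eq:blocks}, $u\ge v_k$ for some $k$, and so $u\nleq\lambda'$. Hence
$y\in Z_{\lambda'}\setminus Z_\lambda$.

\emph{Step 4: surjectivity.}
Let $Z$ be a subshift with $\zero\in Z\subseteq Y$. Let $Q$ be the set of
vertices that appear in no member of $Z$, and put $\lambda=\bigvee Q$. We
show that $Z=Z_\lambda$.

Suppose that a vertex $v\le\lambda$ appears in some $y\in Z$. By
compactness, $v\le\bigvee F$ for a finite $F\subseteq Q$. Take $k$ above
the levels of $v$ and of all members of $F$. The block $\omega_v$ lies in a
$k$-block $\omega_t$ of $y$, and $t\le v$ by \eqref{eq:blocks}. By
\eqref{eq:prime}, $t\le f$ for some $f\in F$. Then $f$ appears in $y$ by
\eqref{eq:blocks}, a contradiction. Thus $Z\subseteq Z_\lambda$.

Conversely, let $y\in Z_\lambda$ be nonzero, and fix a position where $y$
has a $1$. For any $k$, let $\omega_t$ be the $k$-block containing this
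position. Since $t\nleq\lambda$, we have $t\notin Q$. So some member of
$Z$, suitably translated, agrees with $y$ on this block and on $k$ further
positions on each side. As $Z$ is closed, $y\in Z$.
\end{proof}

\begin{theorem}[Characterization of intervals]\label{thm:intervals}
Let $N$ be finite with $|N|\ge2$, and let $\mathbb D$ be a lattice.
\begin{enumerate}
\item $\mathbb D\cong[L,\CL]$ for some $L\in\lattice$ if and only if
$\mathbb D$ is distributive and algebraic, has a compact top, and has
countably many compact elements. For such $\mathbb D$ and any serial type
$\kappa$, one can choose $L$ so that every member of $[L,\CL]$ other than
\CL\ has type $\kappa$ and is complete for game frames.
\item $\mathbb D$ is isomorphic to an interval of $\lattice$ if and only if
it is distributive and algebraic and has countably many compact elements.
\end{enumerate}
\end{theorem}
\begin{proof}
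An interval $[L,L']$ of the distributive algebraic lattice $\lattice$ is
distributive and algebraic. Its compact elements are the logics
$\Cn(L\cup\{\varphi\})$ with $\varphi\in L'$, so there are countably many.
If $L'=\CL$, its top is $\Cn(L\cup\{\beta\})$ and is compact. This proves
necessity in both parts.

For sufficiency in (i), take $Y$ from Lemma~\ref{lem:realize}, and apply
Theorem~\ref{thm:correspondence} with $d=1$ and $m=2$. The two dual
isomorphisms compose to give $\mathbb D\cong[L_Y,\CL]$. Every member of
this interval has the form $L_X$, so it is complete for game frames, and
Lemma~\ref{lem:recognition}(iii) gives its type.

For (ii), adjoin a new top to $\mathbb D$. The result is distributive and
algebraic, its top is compact, and $\mathbb D$ is an interval in it. Now
apply (i).
\end{proof}

\section{Compact meets beyond the basic logics}\label{sec:meets}

\subsection{The criterion at modal depth one}

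A \emph{depth-one logic} is a member of $\lattice$ generated by a possibly
infinite set of formulas of modal depth at most one. The basic logics are
examples. So are the logics generated by
\[
\neg\mu(p)\vee\bigvee_{0\le i\le k}\Box\Bigl(\bigwedge_{j<i}q_j\to q_i\Bigr)
\qquad(k\ge2).
\]
These are pairwise distinct. Indeed, consider a root whose only available
profile has $l\ge2$ outcomes, each a classical loop. This frame validates
the formula iff $l\le k$.

The next lemma replaces the three explicit defects of
\cite[Lemma~6.1]{WangDou2026} by a general construction.

\begin{lemma}[Depth-one defects]\label{lem:defect}
Let $L\in\lattice$, and let $\varphi\in\CL\setminus L$ have depth at most
one. There are a finite set $T$, a point $r\in T$, and a local game $O$
with outcomes in $T$ such that, in every frame whose states include $T$
and whose game at $r$ is $O$:
\begin{enumerate}
\item every member of $L$ of depth at most one is valid at $r$;
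\item $\varphi$ is not valid at $r$.
\end{enumerate}
Moreover, $O$ either has no outcomes or has an outcome other than $r$.
\end{lemma}
\begin{proof}
Take an $L$-maximal set $\Delta$ containing $\neg\varphi$. Let $T$ be the
set of truth assignments to the variables of $\varphi$, and let $r$ be the
assignment given by $\Delta$. For $B\subseteq T$, let $\chi_B$ be a Boolean
formula defining $B$. By completeness of \MCL, some state $s$ of a game
model agrees with $\Delta$ on the finitely many formulas $[C]\chi_B$. Let
$O(\pi)$ be the set of assignments realized in $O_s(\pi)$. Then $C$ can
guarantee $B$ in $O$ iff $[C]\chi_B\in\Delta$.

Given a valuation $V$ on a frame as in the statement, put
$p^\sigma=\chi_{V(p)\cap T}$. If $\psi$ is Boolean and is true on exactly
the subset $B$ of $T$, then $\psi^\sigma$ is tautologically equivalent to
$\chi_B$. Hence a formula $\psi$ of depth at most one holds at $r$ iff
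$\psi^\sigma\in\Delta$. This gives (i). The valuation
$V(p)=\{t\in T:t(p)=1\}$ on the variables of $\varphi$ gives (ii).
Finally, if $r$ were the only outcome, it would generate a serial one-state
subframe, and Lemma~\ref{lem:basic}(ii) would contradict (ii).
\end{proof}

\begin{theorem}[Depth-one compact-meet criterion]\label{thm:depth-one}
Let $L_1,L_2$ be depth-one logics. Then $L_1\cap L_2$ is generated by a set
of formulas of bounded modal depth if and only if $L_1$ and $L_2$ are
comparable. In particular, if $L_1,L_2$ are also compact, then their meet
is compact if and only if they are comparable.
\end{theorem}
\begin{proof}
The comparable case is immediate. Otherwise choose axioms
$\varphi_1\in L_1\setminus L_2$ and $\varphi_2\in L_2\setminus L_1$ of
depth at most one, with disjoint variables. Lemma~\ref{lem:defect} gives
$(T_1,r_1,O_1)$ for $(L_1,\varphi_2)$ and $(T_2,r_2,O_2)$ for
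$(L_2,\varphi_1)$. We take $T_1,T_2$ disjoint. We also use a common action
set, declaring the added profiles unavailable.

The formula $\varphi_1$ is valid at $r_1$ and not at $r_2$, so these states
cannot both lack successors. By symmetry, assume that $O_1$ has an outcome
$t\ne r_1$. For $n\ge1$, form a frame $E_n$ from $T_1\cup T_2$ and a path
\[
t\longrightarrow s_1\longrightarrow\cdots\longrightarrow s_n
\longrightarrow r_2
\]
through new states. Play $O_i$ at $r_i$. At every other state, all profiles
have the same single outcome: the next state on the path if there is one,
and the state itself otherwise. These other games are classical, so every
member of \CL\ of depth at most one is valid at their states.

The states other than $r_1$ form a generated subframe. It validates the
axioms of $L_2$, and hence all of $L_2$. Replacing the game at $r_2$ by a
classical loop gives a frame that validates $L_1$. This replacement does
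not affect formulas of depth at most $n$ at $r_1$. Thus $E_n$ validates all
members of $L_1\cap L_2$ of depth at most $n$, and therefore the logic they
generate. But $\varphi_2\vee\Box^{n+2}\varphi_1$ belongs to $L_1\cap L_2$
and can be refuted at $r_1$. So no depth bound $n$ suffices.
\end{proof}

\begin{remark}[Sharpness]
By \cite[Section~5]{WangDou2026}, the coatom $C_{\mathrm{ser}}$ is
generated by IA, Det, and the depth-two formula $\Box[\varnothing]\top$.
It equals $\CL\cap\Th(\mathbf A)$, where $\mathbf A$ is the algebra of a
single state without successors. The logics $S$ and $C_{\mathrm{ser}}$ are
incomparable, yet $S\cap C_{\mathrm{ser}}=S\cap\Th(\mathbf A)$ is compact
by Lemma~\ref{lem:finite}. The criterion therefore fails as soon as one of
the two logics may have an axiom of depth two.
\end{remark}

\subsection{Arbitrary compact logics}

Let $\mathcal W_e$ be the $e$-th computably enumerable set. The set of
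indices $e$ for which $\mathcal W_e$ is cofinite is $\Sigma^0_3$-complete
\cite[Chapter~IV]{Soare1987}.

\begin{lemma}[Unions of shifts of finite type]\label{lem:union}
From $e$ one can compute subshifts of finite type $X_1,X_2$ over $\Z^2$
such that $X_1\cup X_2$ is of finite type iff $\mathcal W_e$ is cofinite.
\end{lemma}
\begin{proof}
Compute a deterministic one-tape Turing machine which, started on the
symbol $\triangleright$ of the tape
\begin{equation}\label{eq:tape}
\cdots\#\#\;{\triangleright}\;1^n\;{\triangleleft}\;\flat\flat\cdots,
\end{equation}
enters a halting state iff $n\in\mathcal W_e$, and otherwise runs forever.
Define a subshift of finite type $T$ with three kinds of symbols. There is
one \emph{idle} symbol. There are \emph{initial} copies of the five symbols
in \eqref{eq:tape}, where $\triangleright$ carries the head in the starting
state. The \emph{working} symbols are the tape symbols, possibly carrying
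the head in a nonhalting state. The rules are as follows.
\begin{enumerate}
\item Horizontal neighbors have the same kind. Neighboring initial symbols
must be neighbors, in the same order, in some tape \eqref{eq:tape}.
\item Above an idle symbol stands an idle or an initial symbol.
\item Above any other symbol stands the working symbol obtained by one step
of the machine from that symbol and its two neighbors. A step into a
halting state is forbidden, as is a window of three cells with several
heads.
\end{enumerate}
All rows above an initial row are working rows, so there is at most one
initial row. Suppose that a configuration contains both initial symbols
$\triangleright$ and $\triangleleft$. Its initial row is then
\eqref{eq:tape} for some $n$, and the rows above record the computation on
$n$. Such a configuration exists for $n$ iff $n\notin\mathcal W_e$.

Let $X_1$ and $X_2$ consist of the members of $T$ that omit the initial
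symbols $\triangleright$ and $\triangleleft$, respectively. Let
$T_k\subseteq T$ forbid the initial words
${\triangleright}1^n{\triangleleft}$ for $n<k$. The $T_k$ are of finite
type, and they decrease to $X_1\cup X_2$. Moreover, $T_k=X_1\cup X_2$ iff
$\mathcal W_e$ contains every $n\ge k$. So the union is of finite type if
$\mathcal W_e$ is cofinite.

Conversely, suppose that the union consists of the configurations whose
translates all lie in a clopen set $Q$. By compactness, some $T_k$ is
contained in $Q$. Since $T_k$ is translation-invariant,
$T_k=X_1\cup X_2$, and $\mathcal W_e$ is cofinite.
\end{proof}

\begin{theorem}[Complexity of compact meets]\label{thm:sigma3}
For every finite $N$ with $|N|\ge2$, the set
\[
\{(\varphi,\psi)\in\CL\times\CL:
\Cn(\varphi)\cap\Cn(\psi)\text{ is compact in }\lattice\}
\]
is $\Sigma^0_3$-complete under many-one reductions.
\end{theorem}
\begin{proof}
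Derivability is computably enumerable. The meet is compact iff there is a
formula $\chi$ in the meet such that every formula in the meet belongs to
$\Cn(\chi)$. This is a $\Sigma^0_3$ condition.

For hardness, take $X_1,X_2$ from Lemma~\ref{lem:union}. Identify their
common alphabet with a subset of $\{1,\dots,m-1\}$, where $m\ge4$.
Theorem~\ref{thm:sft} computes axioms for $L_{X_1}$ and $L_{X_2}$. By
\eqref{eq:meet} and the same theorem, their meet is compact iff
$X_1\cup X_2$ is of finite type, that is, iff $\mathcal W_e$ is cofinite.
\end{proof}

An algebraic lattice is \emph{coherent} if its top is compact and its
compact elements are closed under binary meets.

\begin{corollary}[Undecidability of coherence]\label{cor:coherence}
No algorithm decides, given $\varphi\in\CL$, whether $[\Cn(\varphi),\CL]$
is coherent.
\end{corollary}
\begin{proof}
It is undecidable whether a given subshift of finite type $X$ over $\Z^2$
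is empty \cite{Berger1966}. Put $X'=X\times\{1,2,3\}^{\Z^2}$, with its
alphabet coded by nonzero symbols, and compute an axiom for $L_{X'}$ by
Theorem~\ref{thm:sft}. If $X$ is empty, then $[L_{X'},\CL]$ has one element
and is coherent.

Suppose that $X$ is nonempty. For $i=1,2$, let $X_i\subseteq X'$ forbid $i$
in the second component. Consider a member of $X'$ whose second component
is $3$ everywhere, except for one $1$ and one $2$ placed far apart. It lies
outside $X_1\cup X_2$. On every window too small to contain both
exceptional positions, it agrees with a member of that union. So the union
is not of finite type. Thus $L_{X_1}$ and $L_{X_2}$ are compact logics
above the compact logic $L_{X'}$, and their meet is not compact. By
Proposition~\ref{prop:known}(iii), the interval is not coherent.
\end{proof}

\section{Scope and further problems}\label{sec:scope}

Theorem~\ref{thm:coatoms}(ii) answers Problem~7.1 of \cite{WangDou2026}.
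Theorems~\ref{thm:coatoms}(i) and~\ref{thm:splitting} answer the
cardinality and splitting questions of Problem~7.2. We do not classify the
finite critical algebras, which that problem also asks for. As to
Problem~7.3, the meet question has an exact answer at depth one, while
Theorem~\ref{thm:sigma3} and Corollary~\ref{cor:coherence} exclude a
decidable criterion for either of its questions in general. Two refinements
remain open.

\begin{problem}[Intervals with compact bottom]
Which lattices are isomorphic to $[L,\CL]$ for a compact $L$? There are
only countably many such intervals, and Theorem~\ref{thm:intervals} does
not identify them.
\end{problem}

\begin{problem}[Bounded depth and coherence]
Is compactness of the meet decidable for logics given by axioms of modal
depth at most two? What is the exact arithmetical complexity of coherence
of $[\Cn(\varphi),\CL]$?
\end{problem}

\end{document}
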